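\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Li}{\operatorname{Li}_2}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\widehat d}
\newcommand{\toD}{\rightarrow^{D}}
\newcommand{\Nor}{\mathcal N}

\begin{document}

\title{Efficient Bias Correction of the Log-periodogram Estimator of the Fractional Parameter: A Multi-scale Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the sharp lower bound for the variance of a jackknifed log-periodogram regression (LPR) estimator, and construct a jackknife that attains it. The new estimator averages LPR estimators over sub-samples of many lengths, with weights that involve no unknown parameter. It removes bias to any prescribed order $r$, and its asymptotic variance is $c_r/4$. The bias-reduced LPR estimator with the same frequency band and the same bias has variance $c_r\pi^2/24$. The limit law is unchanged when the variance of the innovations varies over time in an unknown way, and the jackknife then also has strictly smaller variance than the local polynomial Whittle estimator. The innovations are independent with four moments, and need not have a density. The results rest on the joint limit law of full-sample and sub-sample LPR estimators. This law shows that no jackknife with a fixed number of sub-samples reaches the bound, and it corrects the limit theorem of Nadarajah, Martin and Poskitt (2021).

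\medskip
\noindent\emph{Keywords}: Long memory; bias adjustment; jackknife; log-periodogram regression; time-varying volatility.

\noindent\emph{MSC2010 subject classifications}: Primary 62M10, 62M15; Secondary 62G09.
\end{abstract}

\section{Introduction}

River flows, inflation rates and measures of financial volatility are among the many series whose autocorrelations die out too slowly for an autoregressive moving average model (see Beran, 1994). Such series are usually described by a spectral density
\begin{equation}\label{spec}
f(\lambda)=|2\sin(\lambda/2)|^{-2d}f^*(\lambda),\qquad \lambda\in[-\pi,\pi],
\end{equation}
in which $d\in(-1/2,1/2)$ measures persistence and $f^*$ collects the short run dynamics. Over long records, the variance of the shocks driving the series often changes as well.

The log-periodogram regression (LPR) estimator of Geweke and Porter-Hudak (1983) estimates $d$ from the first $N$ Fourier frequencies of a sample of size $n$. For stationary Gaussian data its asymptotic variance is $\pi^2/24$, on the scale $\sqrt N$, and its bias is of order $N^2/n^2$ (Robinson, 1995a; Hurvich, Deo and Brodsky, 1998). Andrews and Guggenberger (2003) remove the first $r$ terms of the bias, at the price of a variance $c_r\pi^2/24$, where $c_0=1$, $c_1=9/4$, and so on. Guggenberger and Sun (2006) lower this price by averaging over bandwidths. The local Whittle counterparts of these estimators have $1/4$ in place of $\pi^2/24$ (Robinson, 1995b; Andrews and Sun, 2004; Guggenberger and Sun, 2006). The constant $1/4$ can also be approached by averaging periodograms before taking logarithms, either over frequencies (Robinson, 1995a) or over epochs (Reisen, Moulines, Soulier and Franco, 2010).

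All of these constants presuppose a constant innovation variance. Demetrescu and Sibbertsen (2016) show that the variance of the LPR estimator depends on the volatility path. In parametric fractional models, Cavaliere, Nielsen and Taylor (2022) recover the efficiency lost to heteroskedasticity by estimating that path.

Nadarajah, Martin and Poskitt (2021), hereafter NMP, proposed correcting the LPR estimator by the jackknife, following Chambers (2013) and Chen and Yu (2015). They combine the full-sample estimator with a fixed number of sub-sample estimators, and ask for the weights that minimize variance subject to removing the leading bias. Their main theorem states that the result has limit law $\Nor(0,\pi^2/24)$ for bandwidths $o(n^{4/5})$, without Gaussianity.

We take up their optimization problem and obtain three results. First, we derive the joint limit law of the full-sample and sub-sample estimators. They are not asymptotically independent, and the theorem of NMP does not hold as stated: their estimator has variance above $\pi^2/24$ and keeps at least three quarters of the leading bias. Second, every jackknife with a fixed number of sub-samples that removes $r$ bias terms has variance strictly above $c_r/4$. Third, and this is the main result (Theorem~\ref{main}), a jackknife that uses a growing number of sub-sample lengths has variance exactly $c_r/4$. It admits bandwidths up to order $n^{(4r+4)/(4r+5)}$ when $f^*$ is smooth, its weights are known numbers, and its limit law does not depend on the volatility path $\sigma(\cdot)$. With $\Upsilon=\int_0^1\sigma^4/(\int_0^1\sigma^2)^2\ge1$, the following three estimators use the same frequency band and have the same asymptotic bias.
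\begin{center}
\begin{tabular}{lcc}
\hline\hline
Asymptotic variance, in units of $c_r/4$ & Constant $\sigma$ & General $\sigma$\\ \hline
Bias-reduced LPR & $\pi^2/6$ & at least $\Upsilon+\pi^2/6-1$\\
Local polynomial Whittle & $1$ & $\Upsilon$\\
Multi-scale jackknife & $1$ & $1$\\ \hline\hline
\end{tabular}
\end{center}

Non-Gaussian LPR has been studied by Velasco (2000) and Fa\"y (2010), using tapered periodograms and smooth innovation distributions. We need neither. We do assume that the innovations are independent, whereas NMP state their assumptions for strictly stationary innovations.

Section~2 sets out the assumptions and the existing estimators, and Section~3 defines the new jackknife. The asymptotic results are in Section~4, their constants are evaluated in Section~5, and Section~6 concludes. Proofs are in Appendix~A, and Appendix~B contains the deterministic calculations that they use. Throughout, ``$\toD$'' denotes convergence in distribution, $\Li(x)=\sum_{k\ge1}x^k/k^2$, and $C$ and $c$ are positive constants that may change from line to line. A bound $n^{o(1)}$ is one that is $O(n^\epsilon)$ for every $\epsilon>0$, and inequalities are asserted for large $n$. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm, the $L^2(0,1)$ norm or the operator norm, as appropriate, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

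\section{Log-periodogram regression estimation methods}

\subsection{The model and the estimators}

We observe
\begin{equation}\label{model}
Y_t=\mu_Y+\sum_{k\ge0}b_k\,\sigma_{t-k}\,\varepsilon_{t-k},\qquad \sigma_t=\sigma(t/n),\qquad t=1,\dots,n,
\end{equation}
with real square-summable $b_k$. Put $b(\lambda)=\sum_kb_ke^{\imath k\lambda}$ and $f=|b|^2/(2\pi)$. We make the following assumptions.
\begin{enumerate}
\item[(A.1)] $f$ has the form (\ref{spec}) with $d=d_0\in(-1/2,1/2)$, and $f^*$ has a finite positive limit at zero. On some interval $(0,\lambda_0]$, $b$ is differentiable and $|b'(\lambda)|\le C|b(\lambda)|/\lambda$.
\item[(A.2)] The $\varepsilon_t$ are independent, with $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $\sup_tE\varepsilon_t^4<\infty$.
\item[(A.3)] The function $\sigma$ on $(-\infty,1]$ is positive, bounded and bounded away from zero. For some $2\le p<\infty$, the sums $\sum_i|\sigma(u_i)-\sigma(u_{i-1})|^p$ over partitions of $[0,1]$ are bounded.
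\item[(A.4)] The integer bandwidth satisfies $n^\eta\le N\le n^{1-\eta}$ for some $\eta>0$.
\item[(A.5)] For an integer $r\ge0$ and some $s\in(2r,2r+2]$,
\[
\log f^*(\lambda)=\sum_{k=0}^r\vartheta_k\lambda^{2k}+\vartheta\lambda^s+o(\lambda^s)\ \text{ as }\lambda\to0+,\qquad \sqrt N\,(2\pi N/n)^s\to\tau\in[0,\infty).
\]
\end{enumerate}
The stationary case is $\sigma\equiv1$. Assumption (A.3) also allows jumps, and H\"older paths of any exponent. Stationary invertible ARFIMA filters satisfy (A.1), and satisfy the expansion in (A.5) for every $r$ with $s=2r+2$.

A \emph{block} is a set $B\subset\{1,\dots,n\}$ of $l$ consecutive integers. The full sample is one such block. For a block of length $l$ put
\[
I_B(\mu)=\frac1{2\pi l}\Big|\sum_{t\in B}Y_te^{\imath\mu t}\Big|^2,\qquad \mu_j=\frac{2\pi j}l,\qquad x_j=\log(2\sin(\mu_j/2)),\qquad M=\lfloor Nl/n\rfloor .
\]
Thus $\mu_1,\dots,\mu_M$ are the Fourier frequencies of $B$ that lie in the band $(0,2\pi N/n]$. We consider estimators
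\begin{equation}\label{block}
\dd_B=\sum_{j=1}^Ma_j\log I_B(\mu_j),\qquad \sum_ja_j=0,\qquad -2\sum_ja_jx_j=1,
\end{equation}
with non-random $a_j$. These are exactly the linear combinations, with coefficients summing to one, of the ordinary LPR estimators on $B$ with bandwidths $2,\dots,M$. Indeed, the weight vectors of the latter form a triangular basis of the vectors with zero sum.

\begin{definition}
The weights in (\ref{block}) have \emph{kernel} $\phi$ if $\max_j|a_j|\le CM^{-1}\log n$ and the step function $x\mapsto Ma_{\lceil Mx\rceil}$ converges to $\phi$ in $L^2(0,1)$. When one rule is applied to blocks of several lengths, this is required uniformly over those lengths. The weights have \emph{order} $r$ if $\sum_ja_j\mu_j^{2k}=0$ for $k=0,\dots,r$.
\end{definition}

We call $\Delta_B=\sum_ja_j\log f^*(\mu_j)$ the \emph{bias} of $\dd_B$. It is the centring term in the limit law. The expectation of $\dd_B$ need not exist, since for discrete innovations a periodogram ordinate can vanish. We show that this event has probability tending to zero, and the estimators may be defined arbitrarily on it.

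\subsection{Bias-reduced estimators}

Let $X_j=(-2x_j,\mu_j^2,\dots,\mu_j^{2r})^\top$. The estimator of Andrews and Guggenberger (2003) is the first slope in the least squares regression of $\log I_B(\mu_j)$ on a constant and $X_j$, for $j\le M$. We call its weights the \emph{AG weights}. They have order $r$ and kernel $\phi_r=-\psi_r/(2\|\psi_r\|^2)$, where $\psi_r$ is the residual of $\log x$ after projection on $1,x^2,\dots,x^{2r}$ in $L^2(0,1)$. As verified in Appendix~B,
\begin{equation}\label{cr}
\|\phi_r\|^2=\frac{c_r}4,\qquad c_r=\prod_{k=1}^r\Big(1+\frac1{2k}\Big)^2 .
\end{equation}
The ordinary LPR estimator is the case $r=0$, with $\phi_0(x)=-(1+\log x)/2$.

Our other benchmark is the local polynomial Whittle estimator $\dd_r^{\,W}$ of Andrews and Sun (2004). We define it, with the same regressors, as the first coordinate of the minimizer over $\mathbb R^{r+1}$ of
\[
\mathbf d\mapsto\log\sum_{j=1}^NI_B(\mu_j)\exp\{-\mathbf d^\top(X_j-\bar X)\},
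\]
where $B$ is the full sample and $\bar X$ is the mean of the $X_j$.

\section{The multi-scale jackknife estimator}

\subsection{Jackknife estimators with a fixed design}

A jackknife estimator is a combination
\begin{equation}\label{jack}
\widetilde d=\sum_iw_i\dd_{B_i},\qquad\sum_iw_i=1,
\end{equation}
of estimators (\ref{block}) with kernels $\phi_i$. The $w_i$ are non-random and may be negative. We say that the design is \emph{fixed} if the number of terms is fixed, the $w_i$ converge, the endpoints of $B_i/n$ converge to those of a closed interval $U_i$ of positive length, and of any two block lengths one divides the other. Both the non-overlapping and the moving-block sub-samples of NMP are of this type. In limit formulae, $w_i$ stands for its limit.

The \emph{effective kernel} of (\ref{jack}) is $\phi=\sum_iw_i\phi_i$. A term $\lambda^{2k}$ in $\log f^*$ contributes $(2\pi N/n)^{2k}\{\int\phi(x)x^{2k}dx+o(1)\}$ to the bias. Removal of the first $r$ bias terms therefore requires
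\begin{equation}\label{moments}
\int_0^1\phi(x)x^{2k}dx=0,\qquad k=1,\dots,r.
\end{equation}
We seek an estimator with the following properties. The first two are the aims of NMP, extended to arbitrary order.
\begin{enumerate}
\item[(P.1)] The first $r$ bias terms are removed.
\item[(P.2)] No fixed-design jackknife with property (P.1) and the same frequency band has a smaller asymptotic variance.
\item[(P.3)] Neither the weights nor the asymptotic variance depend on $d_0$, $f^*$ or $\sigma$.
\end{enumerate}

\subsection{Definition of the multi-scale estimator}

For $k=0,\dots,K-1$, divide the sample into $2^k$ non-overlapping blocks $B_{k,1},\dots,B_{k,2^k}$ of equal length.\footnote{We take $n$ to be a multiple of $2^{K-1}$. Otherwise fewer than $2^{K-1}$ final observations are dropped, which does not affect the proofs.} Apply weights with one kernel $\phi$ to every block, and set
\begin{equation}\label{ms}
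\dd_{J,K}=\frac1K\sum_{k=0}^{K-1}\frac1{2^k}\sum_{i=1}^{2^k}\dd_{B_{k,i}} .
\end{equation}
We show below that, with the AG weights and $K\to\infty$, this estimator satisfies (P.1)--(P.3). Two remarks explain the construction.

\begin{remark}
A standardized log-periodogram ordinate is approximately the sum of a part that is linear in the periodogram, with variance $1$, and an uncorrelated remainder with variance $\pi^2/6-1$. Summed over a common band, the linear parts are nearly the same for all short block lengths, while the remainders at very different lengths are nearly uncorrelated. Averaging over $k$ removes the remainders.
\end{remark}

\begin{remark}
Each $\dd_B$ is unchanged if the data in $B$ are rescaled. When the blocks are short, the local level of the volatility therefore cancels without being estimated. This depends on taking logarithms before averaging, which is the reverse of the order used by Reisen et al.\ (2010).
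\end{remark}

\section{Asymptotic results}

\subsection{Joint behaviour of the full sample and the sub-samples}

Call a family of blocks \emph{admissible} if it has $n^{o(1)}$ members, all lengths satisfy $n/l\le n^{o(1)}$, and of any two lengths one divides the other. For an index $\alpha=(B,j)$, with $B$ in the family and $1\le j\le M$, define
\[
v_B=\frac1l\sum_{t\in B}\sigma_t^2,\qquad
e_\alpha(t)=\frac{\sigma_te^{\imath\mu_jt}1_B(t)}{\sqrt{lv_B}},\qquad
\xi_\alpha=\log\frac{I_B(\mu_j)}{v_Bf(\mu_j)}+\gamma_E,
\]
where $\gamma_E$ is Euler's constant. Put $\rho_{\alpha\beta}=\sum_te_\alpha(t)\overline{e_\beta(t)}$. By the constraints in (\ref{block}),
\begin{equation}\label{decomp}
\dd_B=d_0+\Delta_B+\sum_ja_j\xi_{(B,j)} .
\end{equation}

\begin{theorem}\label{clt}
Suppose that (A.1)--(A.4) hold and that the family of blocks is admissible. Let $A_\alpha$ be real numbers with $\max_\alpha|A_\alpha|\le N^{-1/2}n^{o(1)}$ and
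\[
V_n=\sum_{\alpha,\beta}A_\alpha A_\beta\Li(|\rho_{\alpha\beta}|^2)\to V<\infty .
\]
Then all the $\xi_\alpha$ are finite with probability tending to one, and $\sum_\alpha A_\alpha\xi_\alpha\toD\Nor(0,V)$.
\end{theorem}

For intervals $U,U'\subset[0,1]$ with lengths $|U|\le|U'|$, put
\[
\rho_{UU'}(h)=\frac{\int_{U\cap U'}\sigma^2(u)e^{2\pi\imath hu/|U'|}du}{(\int_U\sigma^2\int_{U'}\sigma^2)^{1/2}},\qquad
\Lambda(U,U')=\Lambda(U',U)=\frac1{|U'|}\sum_{h\in\mathbb Z}\Li(|\rho_{UU'}(h)|^2).
\]

\begin{theorem}\label{joint}
Under (A.1)--(A.4), for a fixed design, the variables $\sqrt N(\dd_{B_i}-d_0-\Delta_{B_i})$ converge jointly to a centred normal vector with covariances $\langle\phi_i,\phi_{i'}\rangle\,\Lambda(U_i,U_{i'})$.
\end{theorem}

In particular, a full-sample estimator with kernel $\phi$ has asymptotic variance
\begin{equation}\label{full}
\|\phi\|^2\Lambda([0,1],[0,1])\ \ge\ \|\phi\|^2(\Upsilon+\pi^2/6-1),
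\end{equation}
with equality for constant $\sigma$. To see this, separate the term $h=0$, and apply $\Li(x)\ge x$ and Parseval's identity to the rest. When $\sigma$ is constant and $|U|=1/m$, we have $\Lambda(U,U)=m\pi^2/6$ and
\[
\Lambda(U,[0,1])=\Lambda_m:=\Li\Big(\frac1m\Big)+2\sum_{h\ge1}\Li\Big(\frac{m\sin^2(\pi h/m)}{\pi^2h^2}\Big).
\]
The arguments of $\Li$ here sum to one over $h\in\mathbb Z$, so $1<\Lambda_m\le\pi^2/6$.

We apply this to the estimator of NMP. Let $\dd_n$ be the ordinary full-sample LPR estimator, with bandwidth $N_n=\lfloor n^\delta\rfloor$. Let $\dd_1,\dots,\dd_m$ be the LPR estimators on $m\ge2$ non-overlapping blocks of length $l=n/m$, with bandwidth $N_l=\lfloor l^\delta\rfloor$. Their estimator is
\[
\dd^{\,NMP}=\Big(1+\sum_iw_i\Big)\dd_n-\sum_iw_i\dd_i,\qquad 1+\sum_iw_i=\Big[1-\Big(\frac{N_nl}{N_lmn}\Big)^2\Big]^{-1}.
\]
With $q=m^{1-\delta}$, it follows that $\sum_iw_i\to w=1/(m^2q^2-1)>0$.

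\begin{corollary}\label{nmp}
Suppose that (A.1) and (A.2) hold, $\sigma\equiv1$, $\log f^*(\lambda)=\vartheta_0+\vartheta\lambda^2+o(\lambda^2)$ and $0<\delta<4/5$. Then $\dd_n$ and $\dd_i$ have asymptotic correlation $6\Lambda_m/(\pi^2\sqrt{mq})>0$. If the $w_i$ converge, then $\sqrt{N_n}(\dd^{\,NMP}-d_0)\toD\Nor(0,R\pi^2/24)$, where
\[
R=(1+w)^2+\frac mq\sum_iw_i^2-\frac{12\Lambda_m}{\pi^2q}\,w(1+w)\ \ge\ 1+(2w+w^2)\Big(1-\frac1q\Big)>1 .
\]
No non-random choice of the individual $w_i$ gives the limit $\Nor(0,\pi^2/24)$. If $\vartheta\ne0$, the ratio of the bias of $\dd^{\,NMP}$ to that of $\dd_n$ tends to $q^2(m^2-1)/(m^2q^2-1)\ge3/4$.
\end{corollary}

The corollary covers Gaussian ARFIMA processes, and so contradicts Theorems 4 and 5 of NMP (we use the numbering of the arXiv version). There are three causes. The Fourier transforms of the sample and of a sub-sample remain correlated at neighbouring frequencies. The weight on $\dd_n$ tends to $1+w$, and not to $1$ as in their equation (A.9). Finally, a sub-sample has the same spectral density as the full sample, so the factor $m^2$ in their bias constraint should be absent.

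\subsection{The variance bound and its attainment}

We begin with what a fixed design can achieve. The weights are allowed to depend on the true $d_0$, $f^*$ and $\sigma$.

\begin{theorem}\label{bound}
Under (A.1)--(A.4), a fixed-design jackknife with effective kernel $\phi$ has asymptotic variance, on the scale $\sqrt N$, strictly greater than $\|\phi\|^2$. If (\ref{moments}) holds, then $\|\phi\|^2\ge c_r/4$.
\end{theorem}

For comparison we need the law of the Whittle estimator under (\ref{model}). The case of constant $\sigma$ is due to Andrews and Sun (2004).

\begin{theorem}\label{whittle}
Under (A.1)--(A.5), $\sqrt N(\dd_r^{\,W}-d_0)\toD\Nor\big(\tau\vartheta\int_0^1\phi_r(x)x^sdx,\ \Upsilon c_r/4\big)$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that (A.1)--(A.5) hold, and that the block estimators in (\ref{ms}) have kernel $\phi$ and order $r$. If $K\to\infty$ and $K=o(\log n)$, then
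\[
\sqrt N\,(\dd_{J,K}-d_0)\toD\Nor\Big(\tau\vartheta\int_0^1\phi(x)x^sdx,\ \|\phi\|^2\Big).
\]
In particular, the AG weights give the variance $c_r/4$ for every $\sigma$.

If $K$ is fixed, the limit is normal with the same mean and with variance $\|\phi\|^2T_K$, where $1<T_K\le1+C/K$. For constant $\sigma$, $T_K=K^{-2}\sum_{k,k'=0}^{K-1}\Lambda_{2^{|k-k'|}}$.
\end{theorem}

Thus $c_r/4$ is the infimum of the variances of fixed-design jackknives satisfying (P.1). None of them attains it, and $\dd_{J,K}$ does. Taking $\tau>0$ gives the rate $n^{-s/(2s+1)}$, which is the optimal rate for smoothness $s$ (Andrews and Guggenberger, 2003).

By (\ref{full}), replacing a full-sample estimator by its multi-scale version leaves the asymptotic bias unchanged and divides the variance by at least $\Upsilon+\pi^2/6-1$. This holds for every kernel, including those produced by averaging over bandwidths as in Guggenberger and Sun (2006). By Theorem~\ref{whittle}, the jackknife with AG weights improves strictly on $\dd_r^{\,W}$ unless $\sigma$ is constant almost everywhere on $[0,1]$. Since its limit law for $K\to\infty$ is free of $\sigma$, that law also holds, by conditioning, when $\sigma$ is a random path that is independent of $\{\varepsilon_t\}$ and satisfies (A.3) almost surely.

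\section{Numerical illustration}

The figures in this section are evaluations of the limit formulae, not simulation results. For constant $\sigma$ we have $\Lambda_2=1.105$, $\Lambda_3=1.064$, $\Lambda_4=1.046$ and $\Lambda_8=1.022$. Hence $T_K=1.645$, $1.375$, $1.272$ and $1.215$ for $K=1,2,3,4$, and four levels deliver two thirds of the possible gain. If $\sigma$ triples over the last fifth of the sample, then $\Upsilon=2.51$.

A variance constant has meaning only relative to a frequency band. The sub-samples of NMP use the band with $N\sim qN_n$. On that same band, with $r=1$ and $K\to\infty$, the asymptotic variance of $\sqrt{N_n}(\dd_{J,K}-d_0)$ is $9/(16q)$. Table~1 compares the two estimators at the exponent used in their simulations. For $m\ge3$ the new estimator removes the leading bias and has variance below $\pi^2/24$. For $m=2$, Theorem~\ref{bound} shows that no fixed-design jackknife on this band can do both.

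\begin{table}[h]
\centering
\caption{Asymptotic bias and variance relative to $\dd_n$, for $\delta=0.65$ and constant $\sigma$.}
\begin{tabular}{lcccc}
\hline\hline
$m$ & 2 & 3 & 4 & 8\\ \hline
NMP: leading bias & 0.89 & 0.94 & 0.96 & 0.99\\
NMP: variance (equal $w_i$, the best case) & 1.20 & 1.06 & 1.03 & 1.01\\
Multi-scale: leading bias & 0 & 0 & 0 & 0\\
Multi-scale: variance & 1.07 & 0.93 & 0.84 & 0.66\\ \hline\hline
\end{tabular}
\end{table}

\section{Discussion}

Sub-samples help the LPR estimator mainly through its variance. The bias of a jackknife is governed by its effective kernel, and any such kernel is already available from the full sample. What the sub-samples add is the removal of two losses of efficiency, one caused by taking logarithms and the other by changing volatility.

Our results are asymptotic. The bound is approached at rate $1/K$, while the shortest blocks must retain enough frequencies for the regression, so the choice of $K$ and $N$ in samples of moderate size needs separate study. We have not treated dependent innovations, or values $d_0\ge1/2$.

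\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, D.W.K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. \emph{Econometrica} 71, 675--712.
\item Andrews, D.W.K. and Sun, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. \emph{Econometrica} 72, 569--614.
\item Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\item Beran, J. (1994). \emph{Statistics for Long-Memory Processes}. Chapman and Hall.
\item Cavaliere, G., Nielsen, M.\O. and Taylor, A.M.R. (2022). Adaptive inference in heteroscedastic fractional time series models. \emph{J. Bus. Econom. Statist.} 40, 50--65.
\item Chambers, M.J. (2013). Jackknife estimation of stationary autoregressive models. \emph{J. Econometrics} 172, 142--157.
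\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\item Chen, Y. and Yu, J. (2015). Optimal jackknife for unit root models. \emph{Statist. Probab. Lett.} 99, 135--142.
\item Chen, Z.-G. and Hannan, E.J. (1980). The distribution of periodogram ordinates. \emph{J. Time Ser. Anal.} 1, 73--82.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Demetrescu, M. and Sibbertsen, P. (2016). Inference on the long-memory properties of time series with non-stationary volatility. \emph{Econom. Lett.} 144, 80--84.
\item Fa\"y, G. (2010). Moment bounds for non-linear functionals of the periodogram. \emph{Stochastic Process. Appl.} 120, 983--1009.
\item Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4, 221--238.
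\item Guggenberger, P. and Sun, Y. (2006). Bias-reduced log-periodogram and Whittle estimation of the long-memory parameter without variance inflation. \emph{Econometric Theory} 22, 863--912.
\item Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo; arXiv:1107.3806.
\item Hurvich, C.M., Deo, R. and Brodsky, J. (1998). The mean squared error of Geweke and Porter-Hudak's estimator of the memory parameter of a long-memory time series. \emph{J. Time Ser. Anal.} 19, 19--46.
\item Nadarajah, K., Martin, G.M. and Poskitt, D.S. (2021). Optimal bias correction of the log-periodogram estimator of the fractional parameter: a jackknife approach. \emph{J. Statist. Plann. Inference} 211, 41--79; arXiv:1903.07780.
\item Reisen, V.A., Moulines, E., Soulier, P. and Franco, G.C. (2010). On the properties of the periodogram of a stationary long-memory process over different epochs with applications. \emph{J. Time Ser. Anal.} 31, 20--36.
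\item Robinson, P.M. (1995a). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.
\item Robinson, P.M. (1995b). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23, 1630--1661.
\item Velasco, C. (2000). Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16, 44--79.
\end{list}}

\section*{Appendix A: Proofs of Theorems and Lemmas}

Assumptions (A.1)--(A.4) are in force, and the family of blocks is admissible. We use Lemmas~\ref{tail} and~\ref{sums} of Appendix~B, whose proofs do not depend on this appendix. Put $\kappa=2/(3p)$.

For $\alpha=(B,j)$ and $\mu=\mu_j$, define
\[
W_\alpha=\frac{\sum_{t\in B}Y_te^{\imath\mu t}}{\sqrt{lv_B}\;b(\mu)}=\sum_tc_\alpha(t)\varepsilon_t,\qquad g_\alpha=c_\alpha-e_\alpha .
\]
Then $\xi_\alpha=\log|W_\alpha|^2+\gamma_E$. Let $\mathbf C$, $\mathbf E$ and $\mathbf G$ be the matrices with rows $c_\alpha$, $e_\alpha$ and $g_\alpha$. They have at most $Nn^{o(1)}$ rows. Write
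\[
\gamma_{\alpha\beta}=EW_\alpha\overline{W_\beta},\qquad\tilde\gamma_{\alpha\beta}=EW_\alpha W_\beta,\qquad\Gamma_\alpha=|\gamma_{\alpha\alpha}-1|+|\tilde\gamma_{\alpha\alpha}|,\qquad\ell_t=\sum_\alpha|c_\alpha(t)|^2 .
\]

\begin{lemma}\label{cov}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\|g_\alpha\|^2\le C/j$, $\ \sup_t|g_\alpha(t)|\le n^{-c}j^{-1/2}$, and $c\le\|c_\alpha\|\le C$.
\item[(b)] $\|\mathbf C\|+\|\mathbf E\|\le n^{o(1)}$, $\ \sup_t\ell_t\le n^{-c}$, and $\sum_t\ell_t^2\le Nn^{-c}$.
\item[(c)] $\sum_{\alpha,\beta}(|\gamma_{\alpha\beta}-\rho_{\alpha\beta}|^2+|\tilde\gamma_{\alpha\beta}|^2)\le Nn^{-c}$.
\item[(d)] $\sum_\alpha\Gamma_\alpha\le N^{1/2}n^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat y(\lambda)=\sum_ty(t)e^{-\imath\lambda t}$. Let $c^0,e^0,g^0$ be $c_\alpha,e_\alpha,g_\alpha$ divided by $\sigma_t/\sqrt{v_B}$, a factor that is bounded above and below. Then $e^0(t)=l^{-1/2}e^{\imath\mu t}1_B(t)$ and $\hat c^0(\lambda)=\hat e^0(\lambda)b(\lambda)/b(\mu)$.

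(a) We have $|\hat e^0(\lambda)|\le Cl^{-1/2}|\lambda-\mu|^{-1}$ on $[-\pi,\pi]$. If $|\lambda-\mu|\le\mu/2$, then (A.1) gives $|b(\lambda)/b(\mu)-1|\le C|\lambda-\mu|/\mu$. Otherwise $|\lambda-\mu|\ge(|\lambda|+\mu)/5$. In both cases
\begin{equation}\label{point}
|\hat g^0(\lambda)|\le Cl^{-1/2}\,\frac{1+|b(\lambda)/b(\mu)|}{|\lambda|+\mu}.
\end{equation}
In a fixed neighbourhood of zero, $|b(\lambda)/b(\mu)|\le C|\lambda/\mu|^{-d_0}$. Outside it, the $L^2$ norm of $b/b(\mu)$ is at most $C\mu^{d_0}$. Integrating the square of (\ref{point}) gives $\|g^0\|^2\le C/(l\mu)$, because $|d_0|<1/2$. Integrating (\ref{point}) itself gives
\[
\sup_t|g^0(t)|\le Cl^{-1/2}\mu^{-|d_0|}\log n\le Cj^{-1/2}\mu^{1/2-|d_0|}\log n,
\]
and $\mu\le2\pi n^{-\eta}$. Finally, $|\hat c^0(\lambda)|^2\ge cl$ for $|\lambda-\mu|\le\pi/l$, so $\|c^0\|\ge c$.

(b) Within one block the $e^0$ are orthonormal. Hence $\|\mathbf E\|^2$ is at most a constant times the number of blocks. By (a), $\|\mathbf G\|_{HS}\le n^{o(1)}$ and $\ell_t\le n^{o(1)}(N/n+n^{-c})$. Also $\sum_t\ell_t\le Nn^{o(1)}$.

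(c) The matrices $\mathbf C\mathbf C^*-\mathbf E\mathbf E^*$ and $\mathbf C\mathbf C^\top-\mathbf E\mathbf E^\top$ have Hilbert--Schmidt norm at most $2\|\mathbf E\|\|\mathbf G\|_{HS}+\|\mathbf G\|_{HS}^2\le n^{o(1)}$. It remains to bound $\mathbf E\mathbf E^\top$. Let $\beta=(B',j')$, where $B'$ has length $l'=ml$, and let $y(t)=\sigma_t^21_{B\cap B'}(t)$. Then
\[
\Big|\sum_te_\alpha(t)e_\beta(t)\Big|\le C(ll')^{-1/2}\,|\hat y(2\pi(mj+j')/l')| .
\]
By Lemma~\ref{tail}, the squares sum over $j'$ to at most $Cmj^{-\kappa}$. Summing over $j$ and over pairs of blocks gives $N^{1-\kappa}n^{o(1)}$.

(d) Let $y(t)=\sigma_t^21_B(t)$. By Parseval's identity, $|\sum_te_\alpha\overline{g_\alpha}|$ and $|\sum_te_\alpha g_\alpha|$ are bounded by $Cl^{-1/2}\int|\hat y(\lambda\mp\mu)||\hat g^0(\lambda)|d\lambda$. On $|\lambda\mp\mu|\le\sqrt j/l$, the $L^2$ norm of $\hat g^0$ is at most $Cj^{-3/4}$ by (\ref{point}), and that of $\hat y(\cdot\mp\mu)$ is at most $Cl^{1/2}$. On the complement these norms are at most $Cj^{-1/2}$ and, by Lemma~\ref{tail}, $Cl^{1/2}j^{-\kappa/4}$. Since $\|e_\alpha\|=1$, we obtain
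\[
\Gamma_\alpha\le Cj^{-1/2-\kappa/4}+Cl^{-1}|\hat y(4\pi j/l)| .
\]
By Lemma~\ref{tail} and the Cauchy--Schwarz inequality, the last term sums to at most $CX^{(1-\kappa)/2}$ over $X\le j<2X$. Thus $\sum_\alpha\Gamma_\alpha\le N^{1/2-\kappa/4}n^{o(1)}$.
\end{proof}

Let $Z_\alpha=\sum_tc_\alpha(t)\varepsilon_t^G$, where the $\varepsilon_t^G$ are independent standard normal variables, independent of $\{\varepsilon_t\}$. Put $\chi_\alpha=l^{-1}+j^{-2}$ and $S'=n^{1-\eta/2}$, and note that $\sum_\alpha\chi_\alpha\le n^{o(1)}$. The next lemma plays the role of the Edgeworth expansions in Chen and Hannan (1980), Velasco (2000) and Fa\"y (2010). As in Fa\"y (2010), symmetry removes the third-cumulant term. Gaussian test functions make a smoothness condition on the innovations unnecessary.

\begin{lemma}\label{edge}
There is a constant $J$ such that the following holds. Let $\alpha\ne\beta$ belong to the same block and have frequency indices above $J$. Then the real covariance matrix of $(Z_\alpha,Z_\beta)$ has eigenvalues in $[c,C]$, and for $1\le\nu,\nu'\le S'$,
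\begin{align*}
|Ee^{-\nu|W_\alpha|^2}-Ee^{-\nu|Z_\alpha|^2}|&\le C\chi_\alpha/\nu,\\
|Ee^{-\nu|W_\alpha|^2-\nu'|W_\beta|^2}-Ee^{-\nu|Z_\alpha|^2-\nu'|Z_\beta|^2}|&\le C(\chi_\alpha+\chi_\beta)/(\nu\nu').
\end{align*}
In particular, $Ee^{-\nu|W_\alpha|^2}+Ee^{-\nu|Z_\alpha|^2}\le C/\nu$.
\end{lemma}

\begin{proof}
For $\zeta\in\mathbb C^2$ put $y_t=\operatorname{Re}\{\bar\zeta_1c_\alpha(t)+\bar\zeta_2c_\beta(t)\}$, and define $y^0_t$ likewise from $e_\alpha,e_\beta$. Orthogonality of sines and cosines gives $\|y^0\|\ge c|\zeta|$. Also $|y^0_t|\le C|\zeta|l^{-1/2}$ and $\|y-y^0\|\le C|\zeta|J^{-1/2}$. By Lemma~\ref{cov}(a), the set
\[
\mathcal T=\{t\in B:|g_\alpha(t)|+|g_\beta(t)|\le l^{-1/2}\}
\]
omits at most $Cl/J$ points of $B$. For $J$ large, therefore,
\begin{equation}\label{bulk}
\sum_{t\in\mathcal T}y_t^2\ge c|\zeta|^2,\qquad\max_{t\in\mathcal T}|y_t|\le C|\zeta|l^{-1/2}.
\end{equation}
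Together with $\|y\|\le C|\zeta|$, this proves the claim about eigenvalues.

Let $P_t=Ee^{\imath y_t\varepsilon_t}$, $Q_t=e^{-y_t^2/2}$ and $\delta_t=P_t-Q_t$. Then $|\delta_t|\le C|y_t|^3$ and $|\operatorname{Re}\delta_t|\le Cy_t^4$. Suppose that $|\zeta|\le c\sqrt l$ with $c$ small. By (\ref{bulk}), $|P_t|\le e^{-y_t^2/4}$ on $\mathcal T$. Hence a product over all but at most two indices $t$, with each factor equal to $P_t$ or $Q_t$, has modulus at most $Ce^{-c|\zeta|^2}$. Telescoping twice gives
\[
\prod_tP_t-\prod_tQ_t=\sum_t\delta_t\prod_{u\ne t}Q_u+\sum_{u<t}\delta_u\delta_t\prod_{v<u}P_v\prod_{v>u,\,v\ne t}Q_v .
\]
We have $(\sum|y_t|^3)^2\le\|y\|^2\sum y_t^4$ and $\sum y_t^4\le C|\zeta|^4(\chi_\alpha+\chi_\beta)$. Consequently
\[
\Big|\operatorname{Re}\prod_tP_t-\prod_tQ_t\Big|\le C(\chi_\alpha+\chi_\beta)(|\zeta|^4+|\zeta|^6)e^{-c|\zeta|^2}.
\]
The two expectations in the second assertion are the integrals of $\operatorname{Re}\prod P_t$ and $\prod Q_t$ against the probability density
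\[
(16\pi^2\nu\nu')^{-1}\exp\{-|\zeta_1|^2/(4\nu)-|\zeta_2|^2/(4\nu')\}.
\]
The region $|\zeta|>c\sqrt l$ has mass at most $Ce^{-cl/S'}\le n^{-3}\le\chi_\alpha/(\nu\nu')$. This proves the second bound. The first follows in the same way, with $\zeta_2=0$ and an integral over $\zeta_1$ only. The last claim follows because $Z_\alpha$ has a bounded density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
The Frullani integral, with the standard integral for $\gamma_E$, gives
\begin{equation}\label{fru}
\log|z|^2+\gamma_E=\int_0^\infty\Big(\frac1{1+\nu}-e^{-\nu|z|^2}\Big)\frac{d\nu}\nu .
\end{equation}
Let $h_1(z)$ and $h_2(z)$ be the parts of this integral over $(0,S)$ and $(S,S')$, where $S=n^\epsilon$. The exponents $c$ below do not depend on $\epsilon$, and we fix $\epsilon>0$ so small that $S^3n^{-c}\to0$ for each of them. Both functions are even. The derivatives of $h_1$ of order $k=1,2,3$ on $\mathbb R^2$ are bounded by $CS^{k/2}$. Put $H(z)=\sum_\alpha A_\alpha h_1(z_\alpha)$. Then
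\begin{equation}\label{grad}
\sup\|\nabla H\|\le S^{1/2}n^{o(1)},\qquad\sup\|\nabla^2H\|\le SN^{-1/2}n^{o(1)}.
\end{equation}
Steps 1 and 2 show that $\sum A_\alpha\xi_\alpha=H(W)+o_p(1)$. Steps 3--5 find the limit of $H(W)$.

\medskip\noindent\textbf{Step 1: very small ordinates.} Let $j\le J$. By Lemma~\ref{cov}(a), the real or the imaginary part of $W_\alpha$ has variance at least $c$, and $\sup_t|c_\alpha(t)|\le n^{-c}$. The Berry--Esseen theorem gives $\Pr(|W_\alpha|\le1/n)\le n^{-c}$. There are $n^{o(1)}$ such indices. With probability tending to one, all of them therefore satisfy $|\xi_\alpha-h_1(W_\alpha)|\le C\log n$, and the weighted sum of these differences tends to zero.

Let $j>J$ and $x=n^{-1+3\eta/4}$. Lemma~\ref{edge} with $\nu=1/x$ gives $\Pr(|W_\alpha|^2\le x)\le Cx$. Since $xNn^{o(1)}\to0$, all these ordinates exceed $x$ with probability tending to one. As $S'x=n^{\eta/4}$, the part of (\ref{fru}) over $(S',\infty)$ is then at most $C/S'$ in modulus. Its total contribution is at most $N^{1/2}n^{o(1)}/S'\to0$.

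\medskip\noindent\textbf{Step 2: the term $h_2$.} Fix a block, and sum over its indices with $j>J$. We have
\[
Ee^{-\nu|Z_\alpha|^2}=\prod_\pm\{1+\nu(\gamma_{\alpha\alpha}\pm|\tilde\gamma_{\alpha\alpha}|)\}^{-1/2}.
\]
Since $\gamma_{\alpha\alpha}\pm|\tilde\gamma_{\alpha\alpha}|\in[c,C]$, this differs from $1/(1+\nu)$ by at most $C\Gamma_\alpha/\nu$. Lemma~\ref{edge} now gives $|Eh_2(W_\alpha)|\le C(\chi_\alpha+\Gamma_\alpha)$. By Lemma~\ref{cov}(d), the mean of $\sum A_\alpha h_2(W_\alpha)$ is $O(n^{-c})$.

By Minkowski's inequality and Lemma~\ref{edge}, the standard deviations of $h_2(W_\alpha)$ and $h_2(Z_\alpha)$ are at most $C\int_S^\infty\nu^{-3/2}d\nu\le CS^{-1/2}$. For $\alpha\ne\beta$, the same lemma gives
\[
|\Cov(h_2(W_\alpha),h_2(W_\beta))-\Cov(h_2(Z_\alpha),h_2(Z_\beta))|\le C(\chi_\alpha+\chi_\beta)S^{-2}.
\]
The correlation between even functions of two centred, jointly Gaussian vectors is at most the square of the largest canonical correlation in modulus. This follows from the Hermite expansion in canonical coordinates, which has no term of degree one (cf.\ Arcones, 1994, Lemma 1). The Gaussian covariance above is thus at most $CS^{-1}(|\gamma_{\alpha\beta}|^2+|\tilde\gamma_{\alpha\beta}|^2)$ in modulus. By Lemma~\ref{cov}(b), these bounds sum to at most $S^{-1}Nn^{o(1)}$. Hence $\Var(\sum A_\alpha h_2(W_\alpha))\le n^{o(1)}/S$. There are $n^{o(1)}$ blocks, so the sum over all of them tends to zero in $L^2$.

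\medskip\noindent\textbf{Step 3: Gaussian innovations.} We use Lindeberg's replacement method, in random order. Put $F(y)=H(\mathbf Cy)$ and $\Phi=e^{\imath\theta F}$ for fixed real $\theta$. We may keep only finitely many coordinates $t$, since $H$ is Lipschitz and the bounds below do not depend on their number. Let $D_{t,k}=\sup|\partial_t^kF|$, so that $D_{t,k}\le CS^{k/2}\sum_\alpha|A_\alpha||c_\alpha(t)|^k$. Lemma~\ref{cov}(a,b), the Cauchy--Schwarz inequality and $\sum_t|c_\alpha(t)|^3\le C(l^{-1/2}+j^{-3/2})$ give
\[
\sup_tD_{t,1}\le S^{1/2}n^{-c},\quad\sum_tD_{t,2}^2\le S^2n^{-c},\quad\sum_tD_{t,3}\le S^{3/2}n^{-c},\quad\sup\|\nabla F\|^2\le Sn^{o(1)}.
\]
For $\omega\in[0,1]$, let $X$ have independent coordinates, with $X_t$ equal to $\varepsilon_t$ with probability $\omega$ and to $\varepsilon_t^G$ otherwise. Let $X^{(t)}$ be $X$ with coordinate $t$ set to zero, let $\mathbf 1_t$ be the $t$th unit vector, and put $F_t=\partial_tF(X^{(t)})$. Then
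\[
\frac d{d\omega}E\Phi(X)=\sum_tE\{\Phi(X^{(t)}+\varepsilon_t\mathbf 1_t)-\Phi(X^{(t)}+\varepsilon_t^G\mathbf 1_t)\}.
\]
Write $F(X^{(t)}+x\mathbf 1_t)-F(X^{(t)})=xF_t+R_t$. Here $|R_t|\le x^2D_{t,2}$ and $|R_t-x^2\partial_t^2F(X^{(t)})/2|\le|x|^3D_{t,3}$. Expand $e^{\imath\theta xF_t}$ to second order, and use
\[
e^{\imath\theta xF_t}(e^{\imath\theta R_t}-1)=\imath\theta R_t+O(R_t^2+|xF_tR_t|).
\]
This shows that $\Phi(X^{(t)}+x\mathbf 1_t)$ is a quadratic in $x$, with coefficients depending only on $X^{(t)}$, plus a remainder of modulus at most
\[
C(|x|^3+x^4)\,(|F_t|^3+|F_t|D_{t,2}+D_{t,2}^2+D_{t,3}).
\]
The quadratics cancel in expectation. Since $|F_t-\partial_tF(X)|\le|X_t|D_{t,2}$, we have $\sum_tEF_t^2\le2\sup\|\nabla F\|^2+2\sum_tD_{t,2}^2$. Using $|F_t|^3\le D_{t,1}F_t^2$ and the Cauchy--Schwarz inequality, the derivative is $O(S^3n^{-c})$, uniformly in $\omega$. Thus $Ee^{\imath\theta H(W)}-Ee^{\imath\theta H(Z)}\to0$.

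\medskip\noindent\textbf{Step 4: the limiting covariance.} Let $Z^\circ$ be a centred complex Gaussian vector, independent of $Z$, with $EZ^\circ_\alpha\overline{Z^\circ_\beta}=\rho_{\alpha\beta}$ and $EZ^\circ_\alpha Z^\circ_\beta=0$. Let $\Sigma$ and $\Sigma^\circ$ be the real covariance matrices of $Z$ and $Z^\circ$, and let $\mathbf D=\Sigma-\Sigma^\circ$. By Lemma~\ref{cov}, both covariance matrices have norm at most $n^{o(1)}$, and $\|\mathbf D\|_{HS}^2\le Nn^{-c}$. With $Z(\omega)=\sqrt\omega Z+\sqrt{1-\omega}Z^\circ$, Gaussian integration by parts gives
\[
\Big|\frac d{d\omega}Ee^{\imath\theta H(Z(\omega))}\Big|\le C\,E|\operatorname{tr}(\mathbf D\nabla^2H)|+C\,E|\nabla H^\top\mathbf D\nabla H|,
\]
where the derivatives are evaluated at $Z(\omega)$. The Hessian is block diagonal with $2\times2$ blocks. The first term is therefore at most $CS\sum_\alpha|A_\alpha|\Gamma_\alpha\le Sn^{-c}$.

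Each coordinate of $\mathbf D\nabla H$ is an odd function, and so has mean zero. The Gaussian Poincar\'e inequality, applied to each coordinate, gives
\[
E\|\mathbf D\nabla H\|^2\le n^{o(1)}\sup\|\nabla^2H\|^2\,\|\mathbf D\|_{HS}^2\le S^2n^{-c}.
\]
By (\ref{grad}), the second term is at most $S^{3/2}n^{-c}$. Thus $Ee^{\imath\theta H(Z)}-Ee^{\imath\theta H(Z^\circ)}\to0$.

\medskip\noindent\textbf{Step 5: normality.} Each $|Z^\circ_\alpha|^2$ is standard exponential, so $EH(Z^\circ)=0$. The classical Laplace transform of two correlated exponentials is
\[
Ee^{-\nu|Z^\circ_\alpha|^2-\nu'|Z^\circ_\beta|^2}=\frac1{(1+\nu)(1+\nu')-\nu\nu'|\rho_{\alpha\beta}|^2}=\sum_{k\ge0}\frac{(\nu\nu')^k|\rho_{\alpha\beta}|^{2k}}{\{(1+\nu)(1+\nu')\}^{k+1}} .
\]
Since $\int_0^S\nu^{k-1}(1+\nu)^{-k-1}d\nu=k^{-1}\{S/(1+S)\}^k$ for $k\ge1$, it follows that
\[
\Cov(h_1(Z^\circ_\alpha),h_1(Z^\circ_\beta))=\Li\big(|\rho_{\alpha\beta}|^2S^2/(1+S)^2\big).
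\]
This differs from $\Li(|\rho_{\alpha\beta}|^2)$ by at most $C|\rho_{\alpha\beta}|^2S^{-1}\log S$. As $\sum|\rho_{\alpha\beta}|^2\le Nn^{o(1)}$, we obtain $\Var H(Z^\circ)\to V$. This finishes the proof if $V=0$.

Suppose that $V>0$. By Chatterjee (2009, Theorem 2.2), the total variation distance between $H(Z^\circ)$ and a normal variable with the same mean and variance is at most
\[
2\sqrt5\,\|\Sigma^\circ\|^{3/2}\,(E\|\nabla H\|^4)^{1/4}(E\|\nabla^2H\|^4)^{1/4}\big/\Var H(Z^\circ).
\]
This tends to zero by (\ref{grad}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
By (\ref{decomp}), any linear combination of the variables has the form treated in Theorem~\ref{clt}. We evaluate $V_n$ by Lemma~\ref{sums} with $\Psi=\Li$. A function of finite $p$-variation is Riemann integrable, so $\rho_n(h)\to\rho_{UU'}(h)$ for each $h$. By Lemma~\ref{tail}, $\sum_{X\le|h|\le l'/2}|\rho_n(h)|^2\le CX^{-\kappa}$ uniformly in $n$. Thus the pair $(i,i')$ contributes $\langle\phi_i,\phi_{i'}\rangle\Lambda(U_i,U_{i'})$ in the limit. The Cram\'er--Wold device completes the proof.
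\end{proof}

\begin{proof}[Proof of Corollary \ref{nmp}]
Take $N=mN_l$, so that $N/N_n\to q$. The sub-sample estimators have kernel $\phi_0$, and $\dd_n$ has kernel $\phi(x)=q\phi_0(qx)1(x\le1/q)$. Here $\|\phi\|^2=q/4$. Also $\langle\phi,\phi_0\rangle=1/4$, because $\phi_0(x/q)-\phi_0(x)$ is constant and $\int\phi_0=0$. All biases are $o(N^{-1/2})$, since $\delta<4/5$.

On the scale $\sqrt{N_n}$, Theorem~\ref{joint} gives the variance $\pi^2/24$ for $\dd_n$, the variance $m\pi^2/(24q)$ for $\dd_i$, and the covariance $\Lambda_m/(4q)$ between them. Distinct $\dd_i$ have limiting covariance zero. This yields the correlation and the formula for $R$. The inequality follows from $m\sum w_i^2\ge w^2$ and $\Lambda_m\le\pi^2/6$.

If the $w_i$ are bounded, the same argument applies along a subsequence. If they are unbounded, divide by $(\sum w_i^2)^{1/2}$. A nondegenerate normal limit then results along a subsequence on which this norm diverges, so $\sqrt{N_n}(\dd^{\,NMP}-d_0)$ is not tight.

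Finally, the $\dd_i$ have a common bias, asymptotically $q^2$ times that of $\dd_n$. The bias ratio therefore tends to $1+w-wq^2$, which equals the stated value and exceeds $1-m^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
For each distinct limit interval $U$, put $\phi_U=\sum_{i:U_i=U}w_i\phi_i$. By Theorem~\ref{joint}, the asymptotic variance is $\sum_{k\ge1}Q_k/k^2$, where
\[
Q_k=\sum_{U,U'}\frac{\langle\phi_U,\phi_{U'}\rangle}{\max(|U|,|U'|)}\sum_h|\rho_{UU'}(h)|^{2k}
\]
and the shorter interval is taken first in $\rho_{UU'}$. As in the proof of that theorem, with $\Psi(x)=x^k$, $Q_k$ is a limit of quadratic forms in the matrices $(|\rho_{\alpha\beta}|^{2k})$. These are positive semi-definite by the Schur product theorem, so $Q_k\ge0$.

Let $p_U=\sigma^21_U/\int_U\sigma^2$, which is a probability density on $[0,1]$. Parseval's identity and Jensen's inequality give
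\[
Q_1=\sum_{U,U'}\langle\phi_U,\phi_{U'}\rangle\int_0^1p_Up_{U'}=\int_0^1\!\!\int_0^1\Big(\sum_U\phi_U(x)p_U(u)\Big)^2du\,dx\ge\|\phi\|^2 .
\]
The step function with values $x_j-\log\mu_M$ tends to $\log x$ in $L^2$. The constraints in (\ref{block}) thus imply $\int\phi=0$ and $\int\phi(x)\log x\,dx=-1/2$. In particular, some $\phi_U$ is non-zero. Now $|\rho_{UU'}(h)|<1$ unless $U=U'$ and $h=0$. By dominated convergence, $Q_k\to\sum_U\|\phi_U\|^2/|U|>0$ as $k\to\infty$. Hence the variance is strictly greater than $Q_1$.

Under (\ref{moments}) we have $\langle\phi,\psi_r\rangle=-1/2$, and so $\|\phi\|^2\ge1/(4\|\psi_r\|^2)=c_r/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whittle}]
The only block is the full sample, so we index by $j$. Suppose that $\max|A_j|\le N^{-1/2}n^{o(1)}$ and $\sum A_j^2\le C$, and consider
\[
Q(A)=\sum_jA_j(|W_j|^2-1)=\varepsilon^\top\mathbf Q\varepsilon-\sum_jA_j,\qquad\mathbf Q=\operatorname{Re}\{\mathbf C^*\operatorname{diag}(A)\mathbf C\}.
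\]
By Lemma~\ref{cov}, $EQ(A)\to0$, $\|\mathbf Q\|\to0$ and $\sum_t\mathbf Q_{tt}^2\le\max A_j^2\sum_t\ell_t^2\to0$. The diagonal of $\mathbf Q$ is therefore negligible in the variance, and
\[
\Var Q(A)=\sum_{j,k}A_jA_k(|\gamma_{jk}|^2+|\tilde\gamma_{jk}|^2)+o(1)=\sum_{j,k}A_jA_k|\rho_{jk}|^2+o(1)=O(1).
\]
The last step uses $\sum_k|\rho_{jk}|^2\le C$. A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal if its operator norm is negligible relative to its standard deviation (de Jong, 1987, Theorem 5.2). After truncation to finitely many $t$, this applies to $Q(A)$ whenever its variance has a positive limit.

Put $\mathbf S=\sum_j(X_j-\bar X)(X_j-\bar X)^\top$ and $u_j=\mathbf S^{-1/2}(X_j-\bar X)$. Then $\sum u_j=0$, $\sum u_ju_j^\top$ is the identity, and $|u_j|\le CN^{-1/2}\log N$ (see Appendix~B). Let
\[
z_j=\log f^*(\mu_j)-\sum_{k\le r}\vartheta_k\mu_j^{2k},\qquad P_j=e^{z_j}|W_j|^2 .
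\]
By (A.5), $\max|z_j|=O(N^{-1/2})$. The bounds for $Q(A)$ show that $\sum P_ju_j=O_p(1)$, and that $N^{-1}\sum P_j$ and $\sum P_ju_ju_j^\top$ tend in probability to one and to the identity.

Set $y=\mathbf S^{1/2}\{\mathbf d-(d_0,\vartheta_1,\dots,\vartheta_r)^\top\}$. The estimator minimizes the convex function
\[
N\log\frac{\sum P_je^{-y^\top u_j}}{\sum P_j}=-y^\top\sum_jP_ju_j+\frac{|y|^2}2+o_p(1),
\]
where the expansion holds for each fixed $y$. For convex functions, such an expansion with an $O_p(1)$ linear term implies that the minimizer is $\sum P_ju_j+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary). The first coordinate of $\mathbf S^{-1/2}u_j$ is the AG weight $a_j$, and the first row of $\mathbf S^{-1/2}$ has squared norm $\sum a_j^2=O(1/N)$. Hence, with $A_j=\sqrt Na_je^{z_j}$,
\[
\sqrt N(\dd_r^{\,W}-d_0)=Q(A)+\sqrt N\sum_ja_jz_j+o_p(1).
\]
The middle term tends to $\tau\vartheta\int\phi_r(x)x^sdx$. By Lemma~\ref{sums} with $\Psi(x)=x$, and (\ref{pars}), $\Var Q(A)\to\Upsilon\|\phi_r\|^2$.
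\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The blocks $B_{k,i}$ form an admissible family, since $2^K=n^{o(1)}$. The weights have order $r$ and $\sum_j|a_j|\le C$. By (A.5), uniformly over the blocks,
\[
\Delta_B=(2\pi N/n)^s\Big\{\vartheta\int_0^1\phi(x)x^sdx+o(1)\Big\}.
\]
This gives the mean. By (\ref{decomp}), the random part of $\sqrt N(\dd_{J,K}-d_0)$ is $\sum A_\alpha\xi_\alpha$, with $A_\alpha=\sqrt NK^{-1}2^{-k}a_j$ at level $k$. Thus $|A_\alpha|\le CN^{-1/2}\log n$, and it remains to compute $V_n$.

Let $k\ge k'$. A block $B$ of level $k$ meets exactly one block $B'$ of level $k'$, namely the one containing it. Disjoint blocks have $\rho_{\alpha\beta}=0$. By the uniformity in Lemma~\ref{sums},
\[
V_n=\frac{\|\phi\|^2}{K^2}\sum_{k,k'}L_{kk'}+o(1),\qquad L_{kk'}=L_{k'k}=2^{-k}\sum_{B\text{ of level }k}\ \sum_{h\bmod l'}\Li(|\rho_n(h)|^2),
\]
where $\rho_n$ refers to the pair $(B,B')$. We have $0\le\Li(x)-x\le x^2$ on $[0,1]$, and $|\rho_n(h)|^2\le C2^{-(k-k')}$. Let $v_k(t)$ be the value of $v_B$ for the block of level $k$ that contains $t$. Then (\ref{pars}) gives
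\[
L_{kk'}=\frac1n\sum_{t=1}^n\frac{\sigma_t^2}{v_k(t)}\,\frac{\sigma_t^2}{v_{k'}(t)}+O(2^{-(k-k')}).
\]
The ratio $\sigma_t^2/v_k(t)$ is bounded, and differs from one by at most a constant times the oscillation of $\sigma^2$ on the block. By (A.3) and H\"older's inequality, the average of these oscillations over the $2^k$ blocks is at most $C2^{-k/p}$. Therefore
\[
|L_{kk'}-1|\le C(2^{-k'/p}+2^{-(k-k')}),\qquad\Big|K^{-2}\sum_{k,k'}L_{kk'}-1\Big|\le\frac CK .
\]
If $K\to\infty$, then $V_n\to\|\phi\|^2$ and Theorem~\ref{clt} applies.

For fixed $K$, the limit exists by Theorem~\ref{joint}. The last display gives $T_K\le1+C/K$, and Theorem~\ref{bound} gives $T_K>1$. For constant $\sigma$, $L_{kk'}\to\Lambda_{2^{k-k'}}$.
\end{proof}

\section*{Appendix B: Additional technical results}

\subsection*{Fourier coefficients of the variance path}

\begin{lemma}\label{tail}
Let $y(t)=\sigma_t^2$ on a block of length at most $L$, and $y(t)=0$ elsewhere. For $1\le X\le L$,
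\[
\int_{X/L\le|\lambda|\le\pi}|\hat y(\lambda)|^2d\lambda\le CLX^{-\kappa},\qquad\sum_{X\le|h|\le L/2}|\hat y(2\pi h/L)|^2\le CL^2X^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Cut the block into at most $G=\lceil X^{1/3}\rceil$ pieces, each of length at most $2L/G$. On each piece, let $y_1$ equal the first value of $y$ on that piece. Then $|\hat y_1(\lambda)|\le CG/|\lambda|$. So $y_1$ contributes at most $CLG^2/X$ to the integral and $CL^2G^2/X$ to the sum. By (A.3) and H\"older's inequality, $\|y-y_1\|^2\le CLG^{-2/p}$, and Parseval's identity bounds the contribution of $y-y_1$. Both $G^2/X$ and $G^{-2/p}$ are at most $CX^{-\kappa}$.
\end{proof}

\subsection*{Evaluation of the covariance terms}

Let $B$ and $B'$ be blocks of an admissible family, with lengths $l$ and $l'=ml$, and with $M$ and $M'$ frequencies. For $\alpha=(B,j)$ and $\beta=(B',j')$ we have $\rho_{\alpha\beta}=\rho_n(mj-j')$, where
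\[
\rho_n(h)=(ll'v_Bv_{B'})^{-1/2}\sum_{t\in B\cap B'}\sigma_t^2e^{2\pi\imath ht/l'}.
\]
By Parseval's identity,
\begin{equation}\label{pars}
\sum_{h\bmod l'}|\rho_n(h)|^2=\frac1{lv_Bv_{B'}}\sum_{t\in B\cap B'}\sigma_t^4\le C .
\end{equation}

\begin{lemma}\label{sums}
Let $0\le\Psi(x)\le2x$ on $[0,1]$. Let the weights $a_j$ on $B$ and $\tilde a_{j'}$ on $B'$ have kernels $\phi$ and $\tilde\phi$. Then, uniformly over pairs of blocks,
\[
N\sum_{j,j'}a_j\tilde a_{j'}\Psi(|\rho_n(mj-j')|^2)=\frac n{l'}\Big\{\langle\phi,\tilde\phi\rangle\sum_{h\bmod l'}\Psi(|\rho_n(h)|^2)+o(1)\Big\}.
\]
\end{lemma}

\begin{proof}
We have $N/M'\sim n/l'$ and $M'\sim mM$, so it suffices to show that $M'$ times the double sum equals the expression in braces. The matrix $\Psi(|\rho_n(mj-j')|^2)$ has row sums at most $C$, by (\ref{pars}). By Bessel's inequality on $B$, its column sums are at most $C\|e_\beta1_B\|^2\le C/m$. Its norm is therefore at most $Cm^{-1/2}$, by Schur's test. It follows that $M'$ times the double sum is bounded by a constant times the product of the $L^2$ norms of the two step functions in Definition~1.

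By approximation, we may thus assume that $a_j=\phi(j/M)/M$ and $\tilde a_{j'}=\tilde\phi(j'/M')/M'$, with $\phi$ and $\tilde\phi$ continuous on $\mathbb R$ and supported inside $(0,1)$. The quantity to be evaluated is then
\[
\sum_{-l'/2<h\le l'/2}\Psi(|\rho_n(h)|^2)\ \frac1M\sum_j\phi\Big(\frac jM\Big)\tilde\phi\Big(\frac{mj-h}{M'}\Big).
\]
The inner average is bounded. It tends to $\langle\phi,\tilde\phi\rangle$ uniformly in $|h|\le\sqrt N$, because $M/\sqrt N\to\infty$. By Lemma~\ref{tail}, the other values of $h$ have total weight at most $CmN^{-\kappa/2}\to0$.
\end{proof}

\subsection*{The kernel of the bias-reduced regression}

Replace the regressors by $1$, $x_j-\log\mu_M$ and $(j/M)^{2k}$, $k=1,\dots,r$. This leaves their span, and the coefficient of $x_j$, unchanged. The new regressors are $O(\log M)$. Whenever $M\to\infty$ and $M/l\to0$, their step functions converge in $L^2$ to the linearly independent functions $1$, $\log x$ and $x^{2k}$. The normalized Gram matrix thus has a nonsingular limit. Hence the AG weights have kernel $\phi_r$, and the leverages are $O(M^{-1}\log^2M)$.

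To obtain (\ref{cr}), note that $\int_0^1\psi_r(x)x^zdx$ is a rational function of $z$. Its denominator is $(z+1)^2\prod_{k=1}^r(z+2k+1)$, and its numerator has degree at most $r+1$. It vanishes at $z=0,2,\dots,2r$, and behaves like $-(z+1)^{-2}$ near $z=-1$. These facts determine it:
\[
\int_0^1\psi_r(x)x^zdx=c_r^{-1/2}\frac z{(z+1)^2}\prod_{k=1}^r\frac{2k-z}{2k+z+1}.
\]
Differentiating at $z=0$ gives $\|\psi_r\|^2=\int_0^1\psi_r(x)\log x\,dx=1/c_r$, which proves (\ref{cr}).

\end{document}
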